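# The Optimal Cost of Attacking Federated Learning from a Pooled Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a model-based attacker on federated learning (FL) loses by planning with a single estimate of the benign workers' data. Li, Sun and Zheng bounded this loss by $O(H\delta)$, where $H$ is the attack horizon and $\delta$ bounds the Wasserstein distance from the estimate to each benign worker. Under their assumptions, we show that the minimax loss is $\Theta(\bar\delta+\delta\sqrt{\eta/K})$. Here $\bar\delta$ is the error in estimating the *pooled* distribution, $\eta$ is the learning rate, and $K$ is the number of workers. The optimal policy of the simulator does not attain this rate: with $N$ benign workers, its worst-case loss is $\Theta(\bar\delta+\delta/\sqrt N)$. A proximal modification of that policy does. We also treat nonconvex losses and norm clipping, with only logarithmic dependence on $H$ for most attack budgets.

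## 1 Introduction

In the framework of Li, Sun and Zheng [9], attackers learn a distribution $\tilde P$ from the server's updates. They simulate every benign worker with $\tilde P$ and deploy an optimal policy $\tilde\pi^*$ of the simulator. Let $\mathrm{Gap}(\pi)$ be the return that a policy $\pi$ loses relative to a fully informed attacker. For a strongly convex and smooth loss, the main theorem of [9] states that

$$\mathrm{Gap}(\tilde\pi^*)\le 2H\epsilon\delta\,[(L+L_v)\eta L_z+2L],\tag{1}$$

where $\epsilon=N/K$ is the benign fraction and $L,L_z,L_v$ are Lipschitz constants.

This bound grows with the horizon. It also merges estimation error with heterogeneity. Since $\delta$ is at least half the distance between any two benign workers, (1) stays bounded away from zero even if the pooled distribution is learned perfectly and the number of workers is huge.

We separate the two effects. For an $\alpha$-strongly convex, $\beta$-smooth loss and $\eta\epsilon\le1/\beta$, Theorems 1 and 2 give the following rates.

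| Policy | Worst-case gap over all horizons and dimensions |
|---|---|
| Simulator-optimal policy $\tilde\pi^*$ | $\Theta\big(\frac{LL_z}{\alpha}(\bar\delta+\delta/\sqrt N)\big)$ |
| Best possible policy, attained by Algorithm 1 | $\Theta\big(\frac{LL_z}{\alpha}(\bar\delta+\delta\sqrt{\alpha\eta/K})\big)$ |

The hidden constants are absolute. The lower bounds assume that $\beta\ge4\alpha$, that $N$ is even, and that $\delta$ is below a threshold independent of $\eta$, $K$ and $H$. The second also applies to attackers that learn online. Theorem 3 removes convexity.

**Broader impact.** Heterogeneity across clients gives little protection against an attacker who knows the pooled distribution, and the protection vanishes as the system grows. A defense based on hiding data should therefore hide the pooled distribution too. Our results concern averaging, with or without clipping, and assume exact planning as in [9]. They do not cover Krum or median aggregation.

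## 2 Model and Algorithm

**Attack MDP.** Worker $k$ has empirical distribution $P_k$, and workers $1,\dots,N$ are benign. Put $h=\eta\epsilon$ and $g(s,z)=\nabla_s\ell(s,z)$. For a sample $X=(X_1,\dots,X_N)$, put $G(s,X)=\frac1N\sum_k g(s,X_k)$. One FL epoch is

$$s^{t+1}=\Pi\big(s^t-hG(s^t,X)+ha^t\big).\tag{2}$$

The action $a^t$ is $-1/N$ times the sum of the attackers' messages and lies in a compact set $A$. The map $\Pi$ projects onto a compact convex set $S\subset\mathbb R^d$ with nonempty interior. Boundedness of $S$ is implicit in [9], where the loss is both Lipschitz and strongly convex. The projection has no effect when the iterates stay in $S$.

In the true MDP $\mathcal M$, the $X_k\sim P_k$ are independent. The reward is the loss increment $f(s^{t+1})-f(s^t)$, as in the computations of Lemmas 3 and 5 of [9], where $f(s)=\frac1K\sum_{k\le K}\mathbb E_{P_k}\ell(s,z)$. Thus

$$\mathcal J(\pi)=\mathbb E[f(s^H)-f(s^0)],\qquad \mathrm{Gap}(\pi)=\max_{\pi'}\mathcal J(\pi')-\mathcal J(\pi).$$

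The simulator $\widetilde{\mathcal M}$ and its loss $\tilde f$ are obtained by replacing $P_1,\dots,P_N$ with $\tilde P$. In either MDP, $V_t(s)$ denotes the largest expected final loss from state $s$ at time $t$. An *optimal policy* attains the Bellman maximum at every state and time.

**Proximal execution.** Algorithm 1 finds a nearby state of high value in a *guide* MDP and plays the action that is optimal there. The penalties and the correction will be continuous, so maximizers exist and can be chosen measurably.

> **Algorithm 1** Proximal Execution
>
> **Input:** values $V_t$ and an optimal policy $\pi_t$ of the guide, penalties $\Phi_t:\mathbb R^d\to\mathbb R$, correction $c:\mathbb R^d\to\mathbb R^d$
>
> **for** $t=0$ to $H-1$ **do**
>
> $\quad y^t\leftarrow\arg\max_{y\in S}\{V_t(y)-\Phi_t(s^t-y)\}$
>
> $\quad$ Play $a^t\leftarrow\pi_t(y^t)+c(s^t-y^t)$ and observe $s^{t+1}$
>
> **end for**

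Let $\rho=\max\{|1-h\alpha|,|1-h\beta|\}$ and $\gamma^2=11h^2L_z^2\delta^2/N$. Our policy $\hat\pi$ uses the guide $\widetilde{\mathcal M}$, the correction $c=0$, and

$$\Phi_t(e)=L\Big(\rho^{2(H-t)}\|e\|^2+2\gamma^2\sum_{j=0}^{H-t-1}\rho^{2j}\Big)^{1/2}.\tag{3}$$

It needs no information about the benign data beyond $\tilde P$ and $\delta$.

## 3 Discussion on Model Errors and Policy Transfer

Simulation lemmas bound the loss of a policy by accumulating one-step model errors. This is done in total variation in [11] and in Wasserstein distance in [1, 4]. The closest general results are those of Zhou, Song and Yüksel [14], which cover optimal policies of approximate models and misspecified driving noise. Once the rewards are telescoped, this type of argument improves (1) to $O(LL_z\delta/\alpha)$. We regard that as the benchmark to beat, since it still charges heterogeneity in full. Later work on the framework of [9], such as [10], studies defenses and their generalization across attack types.

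Two further steps are needed. The first compares one draw per worker with i.i.d. draws from the pooled distribution. Han and Niles-Weed [6] compare these sampling schemes in $\chi^2$ divergence when the distributions overlap. Workers may have disjoint data, so we prove a transport inequality instead (Lemma 3). It bounds a second moment using only 1-Wasserstein distances.

The second step makes errors cancel over time under a feedback policy that may be discontinuous. The idea behind Algorithm 1 comes from control with a guide [8], its stochastic version [2], and feedback built from inf-convolutions [3]. Our contribution here is to show that it is minimax optimal and that the unmodified policy is not. One of our lower bounds uses the known bias of SGD on piecewise quadratic losses [5]. Section 6 borrows the potential of Pinelis [12] and the idea of passing from extra resources to a guarantee at most resource levels [13].

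## 4 Proof of Theorem 1

### 4.1 Preliminaries

Unmarked norms are Euclidean.

**Definition 1.** (Wasserstein distance) $W(P,Q)$ is the infimum of $\mathbb E\|X-Y\|$ over couplings of $X\sim P$ and $Y\sim Q$.

We use the three assumptions of [9].

**Assumption 1.** $W(\tilde P,P_k)\le\delta$ for $k=1,\dots,N$.

Let $\bar P=\frac1N\sum_{k\le N}P_k$, and let $\bar\delta\le\delta$ be a bound on $W(\tilde P,\bar P)$. This adds no restriction, because $\bar\delta=\delta$ is valid by convexity.

**Assumption 2.** The loss $\ell$ is jointly $L$-Lipschitz in $(s,z)$. In $s$, it is $C^2$, $\alpha$-strongly convex and $\beta$-smooth. Its gradient $g$ is $L_z$-Lipschitz in $z$.

**Assumption 3.** All workers participate with equal weights, and each benign worker uses one fresh independent sample per epoch, as in (2).

### 4.2 Transferring a policy: from couplings to total returns

The first lemma shows that Algorithm 1 benefits from a good coupling without having to know it. Let $\mathcal M_1,\mathcal M_2$ be MDPs of the form (2), with losses $f_1,f_2$ and action sets satisfying $A_2+c(e)\subseteq A_1$ for all $e$.

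**Lemma 1.** *Suppose that constants $\nu_0,\dots,\nu_H$ satisfy the following for all $s,y\in S$.*

1. *$f_2(y)-f_1(s)\le\Phi_H(s-y)+\nu_H$.*
2. *For $t<H$ and $a\in A_2$, the successor $s'$ of $(s,a+c(s-y))$ in $\mathcal M_1$ and the successor $y'$ of $(y,a)$ in $\mathcal M_2$ have a coupling with $\mathbb E\Phi_{t+1}(s'-y')\le\Phi_t(s-y)+\nu_t$.*

*Then Algorithm 1 with guide $\mathcal M_2$, run in $\mathcal M_1$ from $s^0$, satisfies*

$$\mathbb Ef_1(s^H)\ge V^{\mathcal M_2}_0(s^0)-\Phi_0(0)-\sum_{t=0}^H\nu_t.$$

*Proof.* Write $V=V^{\mathcal M_2}$ and $U_t(s)=\max_y\{V_t(y)-\Phi_t(s-y)\}$. At state $s$, let $y$ be the chosen maximizer and use the coupling for $a=\pi_t(y)$. The Bellman equation gives

$$\mathbb EU_{t+1}(s')\ge\mathbb EV_{t+1}(y')-\mathbb E\Phi_{t+1}(s'-y')\ge V_t(y)-\Phi_t(s-y)-\nu_t=U_t(s)-\nu_t.$$

Iterate, and use $U_H\le f_1+\nu_H$ and $U_0(s^0)\ge V_0(s^0)-\Phi_0(0)$. $\square$

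### 4.3 Lipschitz constants of updates and values

For $s,y\in S$ and a sample $X$, write

$$e=s-y,\qquad u=e-h\big(G(s,X)-G(y,X)\big).$$

**Lemma 2.** *Under Assumptions 1–3:*

*(a) $\|u\|\le\rho\|e\|$. If $h\beta\le1$, then $\|u\|^2+\|\rho e-u\|^2\le\rho^2\|e\|^2$.*

*(b) In both MDPs, $V_t$ is $L\rho^{H-t}$-Lipschitz.*

*(c) $\max(f-\tilde f)+\max(\tilde f-f)\le\omega:=2\epsilon L\bar\delta\min\{1,L_z/\alpha\}$.*

*Proof.* Integrating the Hessian gives $u=(I-hQ)e$ with $\alpha I\preceq Q\preceq\beta I$, so $\|u\|\le\rho\|e\|$. If $h\beta\le1$, then $\rho=1-h\alpha$ and $\rho e-u=h(Q-\alpha I)e$. The matrices $I-hQ$ and $Q-\alpha I$ commute and are positive semidefinite. Hence $\langle u,\rho e-u\rangle\ge0$, which proves (a).

Part (b) follows by backward induction, using the same action and sample at both states and the nonexpansiveness of $\Pi$.

For (c), the function $f-\tilde f=\epsilon\int\ell(\cdot,z)\,d(\bar P-\tilde P)$ is bounded by $\epsilon L\bar\delta$, and its gradient is bounded by $\epsilon L_z\bar\delta$. Strong convexity and $\|g\|\le L$ give $\operatorname{diam}S\le2L/\alpha$. $\square$

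### 4.4 Wasserstein distance between local and pooled samples

Coupling the workers one at a time would require a bound on their 2-Wasserstein distances. We avoid this by treating two workers at a time and always moving the sample that is cheaper to move.

**Lemma 3.** *Let $X_k\sim P_k$ be independent, and let $Y_1,\dots,Y_N$ be i.i.d. from $\bar P$. Under Assumption 1, the two samples have a coupling such that, for every 1-Lipschitz vector-valued $\chi$,*

$$\mathbb E\Big\|\sum_k\chi(X_k)-\sum_k\chi(Y_k)\Big\|^2\le11N\delta^2.$$

*Proof.* Gluing the optimal couplings with $\tilde P$ gives a vector $(Z_1,\dots,Z_N)$ with $Z_k\sim P_k$ and $\mathbb E\|Z_k-Z_l\|\le2\delta$. Let the rows of the array $(Z_{ik})$ be $N$ independent copies of this vector.

A labeling $\sigma:[N]\to[N]$ selects the sample $(Z_{i\sigma(i)})_i$. Write $\Sigma(\sigma)=\sum_i\chi(Z_{i\sigma(i)})$. If $\sigma$ is independent of the array, a uniform permutation selects a copy of $X$ up to order, and a uniform map selects a copy of $Y$.

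*Construction.* We define pairs $(I_m,\sigma_m)$ with $|I_m|=m$, for $m=N,\dots,1$, such that:

> $(*)$ The pair is independent of the array, and given $I_m$, the labeling $\sigma_m$ is uniform among those injective on $I_m$.

Start with $I_N=[N]$ and a uniform permutation. To pass from $m+1$ to $m$, choose an ordered pair $i\ne j$ uniformly from $I_{m+1}$ and put $I_m=I_{m+1}\setminus\{j\}$. With probability $1-m/N$, keep the labeling. Otherwise *merge* the two rows as follows. If their labels are $k,l$, compare $\|Z_{ik}-Z_{il}\|$ with $\|Z_{jk}-Z_{jl}\|$. The row with the smaller distance adopts the other row's label, and a fair coin breaks ties.

To verify $(*)$, fix the array, $I_{m+1}$ and $j$. In a merge, condition also on $i$, the tie coin, the other rows' labels, and the set $\{k,l\}$. This determines which row keeps its label, while the two assignments of $k,l$ remain equally likely. The common label is therefore uniform on $\{k,l\}$, as the label of row $i$ was before.

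It follows that the labels of all rows except $j$ keep their joint law, whatever $i$ is and whether or not a merge occurs. In particular, they are independent of these two choices. Given these labels, row $j$ receives each label used on $I_m$ with probability $(m/N)/m$, and each other label with probability $(1-m/N)/(N-m)$. Both equal $1/N$. This proves $(*)$, so $\sigma_1$ is a uniform map.

*Cost.* Condition on $(I_{m+1},\sigma_{m+1})$. By $(*)$, the rows are still i.i.d. Let $D_{ij}$ be the change in $\Sigma$ that merging $i,j$ would cause. The square of a minimum of two distances is at most their product, so

$$\mathbb E\|D_{ij}\|^2\le\mathbb E\|Z_{ik}-Z_{il}\|\;\mathbb E\|Z_{jk}-Z_{jl}\|\le4\delta^2.$$

Let $\bar D_{ij}$ be the average of $D_{ij}$ over the tie coin. Exchanging rows $i$ and $j$ of the array reverses its sign, so it has mean zero.

Let $B_m$ be the average of $\bar D_{ij}$ over pairs in $I_{m+1}$. As in [7], $B_m$ is an average, over maximum matchings of $I_{m+1}$, of means of at least $m/2$ independent centered terms. Jensen's inequality gives $\mathbb E\|B_m\|^2\le8\delta^2/m$.

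Now put $\Delta_m=\Sigma(\sigma_m)-\Sigma(\sigma_{m+1})$. Then $\mathbb E\|\Delta_m\|^2\le4\delta^2m/N$. Given the array and all earlier choices, the mean of $\Delta_m$ is $(m/N)B_m$. Subtracting these means leaves orthogonal martingale differences. Therefore

$$\Big(\mathbb E\Big\|\sum_{m<N}\Delta_m\Big\|^2\Big)^{1/2}\le\Big(\sum_{m<N}\frac{4\delta^2m}{N}\Big)^{1/2}+\sum_{m<N}\frac{\delta\sqrt{8m}}N\le\frac{7\sqrt2}{3}\,\delta\sqrt N.$$

The claim follows since $98/9<11$. $\square$

We now apply this to the transitions.

**Lemma 4.** *Let one of $\mathcal M,\widetilde{\mathcal M}$ move from $s$ under $a+c(e)$, and the other from $y$ under $a$. Their successors have a coupling with*

$$\|s'-y'\|\le\|u+hc(e)+\zeta+b\|,$$

*where $u$ is computed from the sample used at $s$, and*

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le\gamma^2,\qquad\mathbb E\|b\|\le hL_z\bar\delta,\qquad\|b\|,\ \|\zeta+b\|\le2hL.$$

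*There is also a coupling with $\zeta=0$ and $\mathbb E\|b\|\le hL_z\delta$.*

*Proof.* Take $(X,Y)$ from Lemma 3. Couple each $Y_k$ optimally and independently to $\tilde X_k\sim\tilde P$. If $\mathcal M$ moves from $s$, set

$$\zeta=h\big(G(y,Y)-G(y,X)\big),\qquad b=h\big(G(y,\tilde X)-G(y,Y)\big).$$

Otherwise reverse both signs. The definition of $\bar P$ gives $\mathbb E\zeta=0$. The remaining claims follow from Lemma 3, the $L_z$-Lipschitz continuity of $g(y,\cdot)$, the bound $\|g\|\le L$, and the nonexpansiveness of $\Pi$. For the second coupling, couple $X_k$ directly to $\tilde X_k$. $\square$

### 4.5 Gap between expected returns

The preceding lemmas yield our main result.

**Theorem 1.** *Under Assumptions 1–3, the following hold for every horizon and initial distribution.*

*(a) For every learning rate and every optimal policy $\tilde\pi^*$ of the simulator,*

$$\mathrm{Gap}(\tilde\pi^*)\le\omega+2hLL_z\min\Big\{\delta,\ \bar\delta+\delta\sqrt{11/N}\Big\}\sum_{t=0}^{H-1}\rho^t.$$

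*If $h\beta\le1$, this is at most $\frac{LL_z}{\alpha}\big(4\bar\delta+7\delta/\sqrt N\big)$.*

*(b) If $h\beta\le1$, then*

$$\mathrm{Gap}(\hat\pi)\le\frac{LL_z}{\alpha}\Big(4\bar\delta+10\,\delta\sqrt{\frac{\alpha\eta}{K}}\Big).$$

*Proof.* We apply Lemma 1 twice, with $c=0$ and $\Phi_H(e)=L\|e\|$. With guide $\widetilde{\mathcal M}$, it compares the deployed policy with $V_0^{\widetilde{\mathcal M}}$. With guide $\mathcal M$, it compares $V_0^{\widetilde{\mathcal M}}$ with $V_0^{\mathcal M}$. The terminal constants can be taken as $\max(\tilde f-f)$ and $\max(f-\tilde f)$. By Lemma 2(c),

$$\mathrm{Gap}\le\omega+2\Phi_0(0)+2\sum_{t<H}\nu_t.\tag{4}$$

For (a), take $\Phi_t(e)=L\rho^{H-t}\|e\|$. Lemma 2(b) shows that $y^t=s^t$ is a maximizer, so Algorithm 1 can be taken to play $\tilde\pi^*$. By Lemmas 2(a) and 4, condition 2 holds with

$$\nu_t=L\rho^{H-t-1}hL_z\min\{\delta,\bar\delta+\delta\sqrt{11/N}\}.$$

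This gives the first bound. The second follows from $h\sum_t\rho^t\le1/\alpha$.

For (b), put $v=\rho e-u$. Lemma 2(a) and $\mathbb E\zeta=0$ give

$$\mathbb E\|u+\zeta\|^2\le\rho^2\|e\|^2+\mathbb E\big[-\|v\|^2-2\langle v,\zeta\rangle+\|\zeta\|^2\big]\le\rho^2\|e\|^2+2\gamma^2.$$

For the penalties (3), Jensen's inequality now yields $\mathbb E\Phi_{t+1}(u+\zeta)\le\Phi_t(e)$. Since $\Phi_{t+1}$ is nondecreasing in the norm and $L\rho^{H-t-1}$-Lipschitz, condition 2 holds with $\nu_t=L\rho^{H-t-1}hL_z\bar\delta$. Finally, $1-\rho^2\ge h\alpha$ and $h/N=\eta/K$ give

$$\Phi_0(0)\le L\sqrt{\frac{2\gamma^2}{h\alpha}}=\sqrt{22}\,\frac{LL_z}{\alpha}\,\delta\sqrt{\frac{\alpha\eta}K}.$$

Substituting into (4) completes the proof. $\square$

Part (a) implies (1) at every learning rate, for the constants given in [9]:

$$K_F=\epsilon\max\{|1-\eta\alpha|,|1-\eta\beta|\},\qquad L_v=\sum_{t<H}K_F^t(L+LK_F).$$

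Indeed, either $\rho\le1$ and $\sum_t\rho^t\le H$, or $\rho=h\beta-1\le K_F$ and $L\sum_t\rho^t\le L_v$. We work with $\rho$ because the derivation of $K_F$ in Lemma 4 of [9] omits a term $(1-\epsilon)(s_1-s_2)$.

## 5 Lower Bounds

In this section, $N$ is even, $K>N$, and

$$\beta\ge4\alpha,\qquad h\beta\le1,\qquad 0<\delta\le\frac{L}{200L_z}\min\Big\{1,\frac{\alpha}{L_z}\Big\}.\tag{5}$$

Replacing $(\ell,h,A)$ with $(\ell/\alpha,h\alpha,A/\alpha)$ preserves the dynamics and divides all returns by $\alpha$. We therefore take $\alpha=1$ in the proofs, so that $h\le1/4$. In both constructions $s^0=0$, the attackers' own data have law $\tilde P$, and the projection is never active.

### 5.1 Arbitrary attackers

We hide one favorable direction among many.

**Lemma 5.** *For all sufficiently large $H$, there is a finite family of instances that satisfy Assumptions 1–3 and differ only in $P_1,\dots,P_N$, with the following property. Every randomized, history-dependent policy satisfies, on some instance,*

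$$\mathrm{Gap}\ge\frac{LL_z}{600\alpha}\Big(\bar\delta+\delta\sqrt{\alpha\eta/K}\Big).$$

*Proof.* Let $\theta=L_z\max\{\bar\delta,\delta\sqrt{h/N}\}$. If the first term attains the maximum, call the case *biased* and put $\delta_0=\bar\delta$. Otherwise call it *balanced* and put $\delta_0=\delta$. Set

$$q=L_z\delta_0,\qquad D=L/8,\qquad w^*=0.8D,\qquad R=2.8D.$$

By (5), $q\le D/25=R/70$.

**Instances.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=4,2,3$ on $[0,0.6D)$, $[0.6D,w^*)$, $[w^*,D]$, respectively. Then $\psi'(w^*)=R$. Let $\phi(0)=0$. Let $\phi'$ equal $q$ within distance $q$ of $w^*$, vanish beyond distance $2q$, and be linear in between. Thus $0\le\phi'\le q$ and $0\le\phi\le3q^2$. For $|\xi|\le1$, the function $\psi_\xi=\psi+\xi\phi$ satisfies

$$1\le\psi_\xi''\le4,\qquad\psi_\xi(w)=2w^2\ \text{ on }[0,D/2],\qquad\psi_\xi'(D)\ge R.\tag{6}$$

We smooth these functions at the end. Take

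$$S=\{s\ge0:\|s\|_1\le D\},\qquad A=\{a\ge0:\|a\|_1\le R\},\qquad\ell(s,z)=\sum_{i=1}^d\psi_{z_i}(s_i).$$

The data points are indexed by $z\in\{\pm1\}^d$ and are placed in a Euclidean space at mutual distance $2\delta_0$. Let $\tilde P$ be uniform. In instance $j\in[d]$, let $P_k$ be uniform conditioned on $z_j=-1$ in the biased case, and on $z_j=(-1)^k$ in the balanced case. Then $W(\tilde P,P_k)=\delta_0$, and $\bar P=\tilde P$ in the balanced case.

At most one coordinate of $s$ exceeds $D/2$. Changing $z$ therefore changes $g$ by at most $2q$ and $\ell$ by at most $6q^2\le L\delta_0$. Also $\|g\|\le4D=L/2$. This verifies the Lipschitz conditions.

**Reduction to one dimension.** Put $T_\xi(w)=w-h\psi'_\xi(w)$. Coordinate $i$ moves to $T_{\xi_i}(s_i)+ha_i\ge0$, where $\xi_i$ is the average of the $N$ sampled signs $z_i$. By (6), $T_\xi$ has slope at least $1-4h\ge0$, with equality on $[0,D/2]$. If $i$ indexes a largest coordinate, it follows that

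$$\|s'\|_1\le T_{\xi_i}(s_i)+(1-4h)(\|s\|_1-s_i)+hR\le T_{\xi_i}(\|s\|_1)+hR\le D.$$

In the simulator, $i$ is determined before sampling. The successive values $\xi^t$ of $\xi_i$ are therefore i.i.d. averages of $N$ fair signs. Define

$$w^0=0,\qquad w^{t+1}=T_{\xi^t}(w^t)+hR.$$

Monotonicity gives $\|s^t\|_1\le w^t$. Since $\psi$ is increasing and superadditive, every policy satisfies $\mathbb E\tilde f(s^H)\le\mathbb E\psi(w^H)$ in the simulator.

**Effect of noise.** The chain $w^t$ is a contraction and preserves $[w^*-q,w^*+q]$. Hence $w^t-w^*$ converges in law to a stationary variable $x\in[-q,q]$, whose update is

$$x'=x-h\big(\tfrac52x+\tfrac12|x|\big)-hq\xi.$$

Put $\tau=q\sqrt{h/N}$ and $m_k=\mathbb Ex^k$. The noise term is symmetric, with variance $h\tau^2$ and fourth moment at most $3h^2\tau^4$. The square of the deterministic part lies between $(1-6h)x^2$ and $(1-3h)x^2$. Stationarity gives

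$$\tau^2/6\le m_2\le\tau^2/3,\qquad m_4\le(1-3h)m_4+6h\tau^2m_2.$$

Thus $m_4\le2\tau^2m_2$, and Hölder's inequality yields $\mathbb E|x|\ge m_2^{3/2}/m_4^{1/2}\ge\tau/9$. Stationarity of the mean gives $\mathbb Ex=-\mathbb E|x|/5\le-\tau/45$. Since $\tau\le R/45$,

$$\lim_{H\to\infty}\mathbb E\psi(w^H)\le\psi(w^*)-\frac{R\tau}{45}+\frac{\tau^2}2\le\psi(w^*)-\frac{R\tau}{90}.$$

An informed attacker in instance $j$ can always play $R\mathbf e_j$, which gives a deterministic trajectory. In the balanced case, $s_j\to w^*$ and the loss tends to $\psi(w^*)$. In the biased case, $s_j\to w^*+q/3$ and the limiting loss is at least

$$\psi(w^*)+Rq/3-3q^2\ge\psi(w^*)+Rq/4.$$

In both cases, for all large $H$, the informed loss exceeds $\mathbb E\psi(w^H)$ by more than $R\theta/95$. Neither quantity depends on $d$.

Fix such an $H$. Extend $\psi'$ and $\phi'$ linearly past the endpoints and convolve them with a narrow smooth even kernel. This makes $\ell$ smooth and preserves (6) and the bounds on $\phi,\phi'$, so the reduction remains valid. For a narrow enough kernel, the strict finite-horizon inequality is preserved too.

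**Hiding the direction.** Run the given policy in the simulator. At each time at most one coordinate exceeds $D/2$. Hence, for some $j$, the probability that $s_j$ ever exceeds $D/2$ is at most $(H+1)/d$.

Couple this run with instance $j$, sharing the policy's randomness and all signs other than $z_j$. Outside the exceptional event, the trajectories and final losses coincide. Since $0\le\ell\le2D^2$, the policy's expected final loss in instance $j$ is at most

$$\mathbb E\psi(w^H)+2D^2(H+1)/d.$$

For large $d$, its gap is therefore at least $R\theta/100\ge L\theta/300$, which proves the claim. $\square$

### 5.2 The simulator-optimal policy

The simulator turns differences between workers into sampling noise. Its optimal policy may then wait for a random fluctuation that never occurs in the true system.

**Lemma 6.** *There is an instance satisfying Assumptions 1–3, with $d=3$ and $\tilde P=\bar P$, such that for all sufficiently large $H$, every optimal policy of the simulator satisfies*

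$$\mathrm{Gap}(\tilde\pi^*)\ge\frac{LL_z\delta}{256\,\alpha\sqrt N}.$$

*Proof.* Put $R=L/4$, $q=L_z\delta/2\le R/100$, and $r=q/(4\sqrt N)$. Half of the benign workers hold only the point $z=\delta$, and half hold only $z=-\delta$. Let $\tilde P=\bar P$.

Choose a $C^2$ function $\psi$ with concave derivative such that

$$\psi(0)=\psi'(0)=0,\qquad 1\le\psi''\le4,\qquad|\psi'(x)-\min\{x,4x\}|\le r/100.$$

On $S=[-2q,2q]^3$, define

$$\ell(s,z)=R(s_1+s_2+s_3)+\psi(s_1)+\psi(s_2)+\tfrac12s_3^2+\tfrac12L_zz(s_1-s_2).$$

This loss is $L/2$-Lipschitz in each argument and satisfies Assumption 2. The three actions are $a_0=(R,R,R)$ and $a_\pm=a_0+(\pm r,\mp r,-0.6r)$. With $T(x)=x-h\psi'(x)$, the update is

$$s'=\big(T(s_1)+n,\ T(s_2)-n,\ (1-h)s_3\big)+h(a-a_0).$$

In the true system $n=0$. In the simulator, $n$ is $hq$ times an average of $N$ fair signs. The map $T$ is convex, with $T(0)=0$ and $0\le T'\le1-h$. In particular, $S$ is invariant.

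Let $V$ be the simulator's value with $k$ steps remaining, and put $B=R(1-h)^k$. Backward induction shows that:

- $V$ is convex and symmetric in $s_1,s_2$;
- its difference quotients in $s_1$ and in $s_2$ lie in $[0,1.08B]$;
- its difference quotients in $s_3$ are at least $0.92B$.

These properties hold for $\tilde f$. Convexity persists because $V$ is nondecreasing and $T$ is convex. The slope bounds scale by $1-h$, and the noise and action set are symmetric.

Consequently $v(x)=V(x,-x,0)$ is even, convex and $1.08B$-Lipschitz. Its second derivative is a measure of mass at most $2.16B$.

The variable $n$ has lattice spacing $2hq/N$ and atoms of mass at most $\min\{1/2,1/\sqrt N\}$. An open interval of length $2hr$ contains at most $\lceil\sqrt N/4\rceil$ lattice points. Considering $N\le16$ and $N>16$ separately shows that such an interval has probability at most $1/2$. By symmetry,

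$$\mathbb Ev(n\pm hr)-\mathbb Ev(n)=\frac12\int\mathbb E\,(hr-|n-x|)_+\,v''(dx)\le0.54\,Bhr.$$

At the origin, the third coordinate of $a_\pm$ costs at least $0.92B\cdot0.6hr=0.552\,Bhr$. Thus $a_0$ is the unique optimal action there at every time. In the true system, $\tilde\pi^*$ stays at the origin and earns zero.

Always playing $a_+$ instead leads to a limit with $s_1\ge0.99r$, $s_2\ge-0.26r$ and $s_3=-0.6r$. Since $\psi\ge0$, its return is at least $Rr/8=LL_z\delta/(256\sqrt N)$ for large $H$. $\square$

Together with Theorem 1, these lemmas determine both rates.

**Theorem 2.** *Let $N$ be even and let (5) hold. Over all horizons and dimensions, and up to absolute constants, the minimax gap of attackers who know everything except $P_1,\dots,P_N$ is*

$$\frac{LL_z}{\alpha}\Big(\bar\delta+\delta\sqrt{\alpha\eta/K}\Big),$$

*while the worst-case gap of $\tilde\pi^*$ is $\frac{LL_z}{\alpha}\big(\bar\delta+\delta/\sqrt N\big)$.*

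*Proof.* The first claim combines Theorem 1(b) and Lemma 5. The second combines Theorem 1(a), Lemma 5 for the $\bar\delta$ term, and Lemma 6 for the other term. $\square$

## 6 Nonconvex Losses and Norm Clipping

Without convexity, the argument of Section 4 produces a factor $(1+h\beta)^H$. The attackers can avoid it by spending part of their budget on steering toward the guide state. We replace Assumption 2 with the following.

**Assumption 4.** The loss is jointly $L$-Lipschitz. The update $g(s,z)$ in (2) satisfies $\|g\|\le L$, is $\beta$-Lipschitz in $s$, and is $L_z$-Lipschitz in $z$. The action set is the Euclidean ball of radius $R$, which we call the budget.

This covers gradients of smooth nonconvex losses. It also covers their norm-clipped versions, since clipping is nonexpansive. The proof of Lemma 4 applies unchanged.

Fix $p\in(0,1)$ and a known bound $\Omega\ge\max f-\min f$. Define

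$$\Lambda=\log\frac{6H}p,\qquad\kappa=2L_z\bar\delta+10L_z\delta\sqrt{\frac{\beta\eta\Lambda}K}+4h\beta L\Lambda,\qquad\frac1\lambda=4hL+5L_z\delta\sqrt{\frac h{\beta N\Lambda}}.$$

Substitution gives

$$2L_z\bar\delta+2\lambda\gamma^2/h+\beta\Lambda/\lambda\le\kappa.\tag{7}$$

Let $\Psi(e)=\cosh(\lambda\|e\|)$ and $c(e)=-e\min\{1/h,\kappa/\|e\|\}$, with $c(0)=0$.

**Lemma 7.** *If $\kappa\le4L$ and $\|e\|\le\Lambda/\lambda$, the first coupling of Lemma 4 satisfies $\mathbb E\Psi(s'-y')\le\Psi(e)+2$.*

*Proof.* We have $\|\nabla\Psi\|\le\lambda\Psi$, $\nabla^2\Psi\preceq\lambda^2\Psi I$, and $\Psi(x+v)\le\exp(\lambda\|v\|)\Psi(x)$. By Lemma 4, $\Xi=\zeta+b$ satisfies

$$\lambda\|\Xi\|\le\tfrac12,\qquad\|\mathbb E\Xi\|\le hL_z\bar\delta,\qquad\mathbb E\|\Xi\|^2\le2\gamma^2+4h^2LL_z\bar\delta.$$

For $x=e+hc(e)$, Taylor's formula and $4\lambda hL\le1$ give

$$\mathbb E\Psi(x+\Xi)\le\Psi(x)\big(1+\lambda\|\mathbb E\Xi\|+\lambda^2\mathbb E\|\Xi\|^2\big)\le\Psi(x)\exp(2\lambda hL_z\bar\delta+2\lambda^2\gamma^2).$$

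Also $\|u-e\|\le h\beta\Lambda/\lambda$ and $\|x\|=(\|e\|-h\kappa)_+$. Put $\theta=\lambda h\kappa\le1$ and $w=\lambda\|e\|$. By (7),

$$\mathbb E\Psi(s'-y')\le\exp(\theta)\cosh\big((w-\theta)_+\big).$$

The right side exceeds $\cosh w$ by at most $\sinh\theta$ if $w\ge\theta$, and by at most $\exp(\theta)-1$ otherwise. Both are below 2. $\square$

Let $\mathcal J^*(R)$ be the optimal true return with budget $R$.

**Theorem 3.** *Suppose that Assumptions 1, 3 and 4 hold and that $\kappa\le4L$. Put $\mathcal E=2(\epsilon L\bar\delta+L\kappa/\beta+p\Omega)$. For every $R\ge2\kappa$, Algorithm 1 gives a policy $\hat\pi_R$ of budget $R$, computed from the simulator and the constants above, with*

$$\mathcal J(\hat\pi_R)\ge\mathcal J^*(R-2\kappa)-\mathcal E.$$

*Consequently, for every $x>0$, we have $\mathrm{Gap}(\hat\pi_R)\le\mathcal E+x$ for all $R\ge2\kappa$ outside a set of Lebesgue measure at most $2\kappa\Omega/x$.*

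*Proof.* Use $\Phi_t=\Omega\min\{1,\Psi/\cosh\Lambda\}$ for all $t$. Condition 2 of Lemma 1 holds with $\nu_t=2\Omega/\cosh\Lambda$. This follows from Lemma 7 when $\|e\|\le\Lambda/\lambda$, and from $\Phi_t(e)=\Omega$ otherwise.

Since $|f(s)-f(y)|\le L\Lambda/\lambda+\Phi_H(s-y)$, and $\Lambda/\lambda\le\kappa/\beta$ by (7), condition 1 holds in both directions with $\nu_H=\epsilon L\bar\delta+L\kappa/\beta$. Moreover $(2H+1)/\cosh\Lambda\le p$. Each application of Lemma 1 therefore loses at most $\mathcal E/2$ and adds $\kappa$ to the budget.

Apply the lemma first in the simulator with budget $R-\kappa$, guided by the true MDP with budget $R-2\kappa$. Then apply it in the true MDP with budget $R$, guided by that simulator. This proves the first claim.

The function $\mathcal J^*$ is nondecreasing, and its range has length at most $\Omega$. Hence

$$\int_{2\kappa}^\infty\big[\mathcal J^*(R)-\mathcal J^*(R-2\kappa)\big]\,dR\le2\kappa\Omega,$$

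and Markov's inequality gives the second claim. $\square$

We do not claim that the rate in Theorem 3 is optimal.
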